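# Sharp memory limitations for nonlinear observation over an erasure channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square exponential observation of a noise-free $C^1$ system whose $M$ outputs are erased together with probability $q$, independently in time. The state evolves in a compact invariant set that is the closure of its interior. An observer has memory $S$ if, during exact tracking, the channel history can place it in at most $S$ internal states at any given time. We prove that a stable differentiable observer with memory $S$ requires
$$q\,e^{2\Lambda_1}<1\qquad\text{and}\qquad q^{SM}e^{2H}<1 .$$
Here $\Lambda_1$ is the largest Lyapunov exponent and $H$ is the sum of the positive exponents, each maximized over invariant measures. Conversely, under these two inequalities, a suitably designed periodic sensor and an observer with an $S$-state counter make the nonlinear error globally stable in mean square. The case $S=1$ contains the limitation of Diwadkar and Vaidya. We also show that a window of $k$ past channel states raises the tolerable entropy only linearly in $k$. Finally, for a prescribed time-invariant sensor and unrestricted memory, we give a necessary and sufficient condition under invertibility, trapping and observability hypotheses.

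## I. Introduction

How much packet loss an estimator can tolerate depends on what it remembers about past losses. For linear time invariant (LTI) systems the two extreme cases have been studied in detail. A critical erasure probability for the Kalman filter was shown to exist in [2]. With a constant gain and one output, the critical value is the inverse square of the product of the unstable eigenvalues [2], [3]. With the full channel history, it is the inverse square of the spectral radius unless the system has eigenvalue cycles [4], [5]. The latter value can also be reached by nonuniform sampling [5] or by linear coding at the sensor [9]. Between the extremes lie jump estimators, which select one of finitely many gains from the recent losses. Their design and complexity are studied in [6], [7].

For nonlinear systems, Diwadkar and Vaidya [1] considered an observer whose gain does not depend on the channel history. They assumed a unique physical measure with all Lyapunov exponents $\lambda_i$ positive, and proved that mean square exponential (MSE) stability requires
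$$q^{M}e^{2(\lambda_1+\dots+\lambda_N)}<1. \tag{1}$$
Related conditions for stabilization appear in [8]. Condition (1) has no converse in [1] and does not apply to observers with memory. We know of no sharp limitation for a given finite memory, even for LTI systems.

In this paper, we find that limitation. The exponent $M$ in (1) becomes $SM$, where $S$ is the number of internal states in which the observer records the channel history. Thus an $S$-state memory is worth exactly $S$ times as many outputs, until the largest Lyapunov exponent becomes the constraint.

The paper makes three contributions.

1. For a compact state space, Theorem 15 gives a necessary condition for every sensor and every differentiable observer with memory $S$. It needs no assumption on physical measures or on the signs of the exponents. The condition is sufficient for global MSE stability when a periodic sensor may be designed. It also cannot be improved, in terms of the exponents alone, for time-invariant sensors (Corollary 16).
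2. Theorem 17 gives an exact condition for a prescribed time-invariant sensor and unrestricted memory. It assumes an invertible Jacobian, a trapping region and global observability.
3. Theorem 18 compares two uses of memory. When the plant and sensor may be chosen, the entropy that can be tracked grows exponentially in the number of bits of a counter, but only linearly in the length of a loss-history window of the kind used in [6].

Section II gives the model and definitions. Section III contains the results and proofs. Examples follow in Section IV, and conclusions in Section V.

## II. Preliminaries

The plant and the channel are
$$x_{t+1}=f(x_t),\qquad y_t=\xi_t h_t(x_t). \tag{2}$$
The $\xi_t\in\{0,1\}$ are independent, with $\Pr(\xi_t=1)=p\in(0,1)$ and $q=1-p$. We call the sequence $(h_t)$ the *sensor*. It has no access to the channel or to the observer. A prime denotes transposition, and $\|\cdot\|_F$ is the Frobenius norm.

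**Assumption 1.** The maps $f:\mathbb R^N\to\mathbb R^N$ and $h_t:\mathbb R^N\to\mathbb R^M$ are $C^1$. The state space $X\subseteq\mathbb R^N$ is nonempty, is the closure of its interior, and satisfies $f(X)\subseteq X$.

This assumption is in force throughout.

**Definition 2 (Observer).** Given an initial estimate $\hat x_0$, an observer is a recursion
$$z_0=\zeta(\hat x_0),\qquad z_{t+1}=G_t(z_t,\xi_t,y_t),\qquad \hat x_t=\pi_t(z_t)\quad(t\ge1),$$
with $z_t\in\mathbb R^d$ for some finite $d$. A run with $\hat x_0=x_0\in X$ is called *nominal*. We require $G_t(\cdot,\xi,\cdot)$ and $\pi_t$ to be differentiable at the points visited by nominal runs.

A discrete mode can be stored in a coordinate of $z_t$ and read by rounding.

**Definition 3 (Memory and window).** An observer has *memory $S$* if, for each $x_0\in X$ and each $t$, the nominal state $z_t$ takes at most $S$ values as $\xi_0,\dots,\xi_{t-1}$ vary. It has *window $k\ge1$* if the nominal $z_t$ is determined by $x_0$, $t$ and the last $k$ channel states.

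**Remark 4.** The observer of [1] is $\hat x_{t+1}=f(\hat x_t)+K(y_t)-K(\xi_th(\hat x_t))$. Its nominal state is $x_t$, so it has memory $1$. An observer whose smooth gain is selected by an $S$-state automaton driven by $\xi_t$ has memory $S$. Clocks are not counted as memory. Neither are real registers whose nominal values do not depend on the channel, such as stored innovations.

**Definition 5 (MSE stability).** Let $e_t=x_t-\hat x_t$. The observer is MSE stable if there are $L<\infty$ and $\beta\in(0,1)$ such that
$$\mathbb E|e_t|^2\le L\beta^t|e_0|^2\qquad\text{for all }t\ge0\text{ and }x_0,\hat x_0\in X .$$

In [1] the bound is required for almost all initial conditions. For continuous observers, such as the one in [1], the two requirements agree by Assumption 1.

**Definition 6 (Growth rates).** Let $D_t(x)$ be the Jacobian of $f^t$ at $x$. For a matrix $D$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put $\omega_j(D)=\sigma_1\cdots\sigma_j$ and $\omega_0=1$. If $X$ is compact or $f$ is linear, define
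$$\Lambda_j=\lim_{t\to\infty}\frac1t\log\sup_{x\in X}\omega_j(D_t(x)),\qquad H=\max\{0,\Lambda_1,\dots,\Lambda_N\}.$$

The limits exist by submultiplicativity. We use the semi-uniform ergodic theorem [10, Theorem A.3 and Proposition A.5]. If $(\varphi_t)$ is a subadditive sequence of upper semicontinuous functions into $[-\infty,\infty)$, over a continuous map of a compact metric space, then
$$\lim_t\tfrac1t\max\varphi_t=\max_{\nu\ \text{invariant}}\ \inf_t\tfrac1t\int\varphi_t\,d\nu , \tag{3}$$
and an ergodic $\nu$ attains the maximum. For compact $X$, therefore, $\Lambda_j$ is the largest value of $\lambda_1+\dots+\lambda_j$ over ergodic measures, and $H$ is the largest sum of positive exponents. The number $H$ is the restoration entropy of Matveev and Pogromsky, measured in nats; see [11].

Our main condition is
$$q\,e^{2\Lambda_1}<1\qquad\text{and}\qquad q^{SM}e^{2H}<1. \tag{4}$$
Since $\Lambda_j\le j\Lambda_1$, it is equivalent to
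$$q^{\min(j,SM)}e^{2\Lambda_j}<1,\qquad j=1,\dots,N. \tag{5}$$

For $P\succeq0$ and a matrix $C$ with $N$ columns, the shorted matrix $P/C$ [12] is defined by
$$a'(P/C)a=\min_c\,(a-C'c)'P(a-C'c).$$
Explicitly, $P/C=P-PC'(CPC')^\dagger CP$. It is monotone in $P$ and satisfies $0\preceq P/C\preceq P$. The rank of $P-P/C$ is at most the number of rows of $C$.

## III. Main results

We begin with two lemmas that bound the error from below. As in [1], the first step is linearization.

**Lemma 7.** Let the observer be MSE stable and let $x\in\operatorname{int}X$. Hold $\hat x_0=x$ fixed, and let $J_t$ be the derivative of $z_t$ with respect to $x_0$ at $x_0=x$. With $C_t=D(h_t\circ f^t)(x)$,
$$J_0=0,\qquad J_{t+1}=F_tJ_t+\xi_tK_tC_t, \tag{6}$$
$$\mathbb E\|D_t(x)-\Pi_tJ_t\|_F^2\le NL\beta^t\qquad(t\ge1). \tag{7}$$
For fixed $x$ and $t$, the matrices $F_t,K_t$ are functions of the nominal pair $(z_t,\xi_t)$, and $\Pi_t$ is a function of the nominal $z_t$.

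*Proof.* Let $F_t,K_t$ be the partial derivatives of $G_t$ in $z$ and $y$ along the nominal run, and let $\Pi_t=D\pi_t(z_t)$. The chain rule gives (6). By stability, the nominal error is zero for every channel sequence. Hence $x_0=x+\delta v$ gives $e_t=\delta(D_t(x)-\Pi_tJ_t)v+o(\delta)$. The expectation is a finite sum, so we may divide the stability bound by $\delta^2$ and let $\delta\to0$. Summing over an orthonormal basis of vectors $v$ gives (7). ∎

The next lemma extends the determinant argument of [1] by splitting the error covariance according to the nominal state.

**Lemma 8.** In the setting of Lemma 7, suppose the observer has memory $S$. Then for $t\ge1$ there are matrices $\Sigma_t$ with
$$q^tI\preceq\Sigma_t\preceq I,\qquad \det\Sigma_t\ge q^{SMt},\qquad \operatorname{tr}\big(D_t(x)\Sigma_tD_t(x)'\big)\le NL\beta^t. \tag{8}$$
If the observer has window $k$, then (8) holds with $2k$ in place of $S$ whenever $k$ divides $t$.

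*Proof.* For each nominal value $s$ of $z_t$, define $P_{t,s}\succeq0$ by
$$a'P_{t,s}a=\min_b\ \mathbb E\big[\mathbf 1\{z_t=s\}\,|a-J_t'b|^2\big].$$
Put $\Sigma_t=\sum_sP_{t,s}$, so that $\Sigma_0=I$. The choice $b=0$ gives $\Sigma_t\preceq I$. The choice $a=D_t(x)'v$, $b=\Pi_t(s)'v$, summed over $s$ and over a basis of vectors $v$, gives the trace bound by (7).

Each event $\{z_{t+1}=s_+\}$ is a disjoint union of events $\{z_t=s,\ \xi_t=\xi\}$. On such an event, (6) gives
$$a-J_{t+1}'b=(a-\xi C_t'c)-J_t'\tilde b,$$
where $c=K_t'b$ and $\tilde b=F_t'b$ are constant vectors. Also, $\xi_t$ is independent of $(z_t,J_t)$. Whatever $b$ is, the event therefore contributes at least $q\,a'P_{t,s}a$ if $\xi=0$, and at least $p\,a'(P_{t,s}/C_t)a$ if $\xi=1$. Summing over all the events,
$$\Sigma_{t+1}\succeq\Sigma_t-pR_t,\qquad R_t=\sum_s\big(P_{t,s}-P_{t,s}/C_t\big).$$
Here $0\preceq R_t\preceq\Sigma_t$ and $\operatorname{rank}R_t\le SM$. Thus $\Sigma_{t+1}\succeq q\Sigma_t\succ0$. The eigenvalues of $I-p\Sigma_t^{-1/2}R_t\Sigma_t^{-1/2}$ lie in $[q,1]$, and at most $SM$ of them differ from $1$. Hence $\det\Sigma_{t+1}\ge q^{SM}\det\Sigma_t$, which proves (8).

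Now suppose the observer has window $k$. Let $w_n=(\xi_{(n-1)k},\dots,\xi_{nk-1})$ for $n\ge1$, and let $w_0$ be an independent word with the same law. Define
$$a'P_n(w)a=\min_b\ \mathbb E\big[\,|a-J_{nk}'b|^2\ \big|\ w_n=w\big].$$
Let $\bar C_n$ be the stack of $C_{nk},\dots,C_{nk+k-1}$. Iterating (6) gives $J_{(n+1)k}=\bar FJ_{nk}+\bar K\bar C_n$. The matrices $\bar F,\bar K$ depend only on $(w_n,w_{n+1})$, and $\bar K=0$ when $w_{n+1}=0$. The argument above yields
$$P_{n+1}(0)\succeq\mathbb E P_n(w_n),\qquad P_{n+1}(w)\succeq\mathbb E\big[P_n(w_n)/\bar C_n\big]\quad(w\ne0).$$

Put $\bar q=q^k$ and $U_0^0=U_0^1=I$, and define
$$\Sigma_{nk}=\bar qU_n^0+(1-\bar q)U_n^1,\qquad U_{n+1}^0=\Sigma_{nk},\qquad U_{n+1}^1=\bar q\,(U_n^0/\bar C_n)+(1-\bar q)(U_n^1/\bar C_n).$$
By induction and monotonicity, $P_n(0)\succeq U_n^0$ and $P_n(w)\succeq U_n^1$ for $w\ne0$. Hence $\Sigma_{nk}\preceq\mathbb EP_n(w_n)$. Since $\Pi_{nk}$ is a function of $w_n$, the two upper bounds in (8) follow as before.

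Finally, $\Sigma_{(n+1)k}=\Sigma_{nk}-(1-\bar q)R$, where $R=\Sigma_{nk}-U_{n+1}^1$ satisfies $0\preceq R\preceq\Sigma_{nk}$ and $\operatorname{rank}R\le2kM$. So $\Sigma_{nk}\succeq\bar q^nI$ and $\det\Sigma_{nk}\ge\bar q^{2kMn}$, as required. ∎

The next four lemmas give the converse. The first shows that an $S$-state counter can make $S$ received packets act as one packet with $SM$ entries. It uses a polynomial evaluation code of Reed–Solomon type. Ordinary decoding needs the arrival times. By separating the evaluation points widely in scale, we need only the number of arrivals.

**Lemma 9.** Let $m\le SM$, $l\ge1$ and $0<\gamma\le1$. There are matrices $W_1,\dots,W_l\in\mathbb R^{M\times m}$ with the following property. Let $B\in\mathbb R^{m\times N}$ and $BK=I_m$. From the data $(\xi_\tau,\xi_\tau W_\tau Bu)$, $1\le\tau\le l$, a procedure with an $S$-state counter updates an estimate $\hat u$ of $u\in\mathbb R^N$ so that $u-\hat u$ is multiplied by
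$$I-KB+K\Theta B. \tag{9}$$
The matrix $\Theta$ does not depend on $u$, $\hat u$, $B$ or $K$. It equals $I$ if fewer than $S$ packets arrive, and $\|\Theta\|\le\gamma$ otherwise. If initially $\hat u=u$, the counter is the only register that depends on the channel.

*Proof.* Put $\alpha_l=\gamma/S^2$ and $\alpha_{\tau-1}=\alpha_\tau^S/S$. Pad $w\in\mathbb R^m$ with zeros to $(w_0,\dots,w_{S-1})\in(\mathbb R^M)^S$, and define $W_\tau w=\sum_j\alpha_\tau^jw_j$.

Start with counter $s=0$ and registers $\hat w_j=0$. An erasure changes nothing. When a packet $y$ arrives at time $\tau$, set
$$\hat w_s=\alpha_\tau^{-s}\Big(y-W_\tau B\hat u-\sum_{j<s}\alpha_\tau^j\hat w_j\Big).$$
If $s<S-1$, increase $s$ by one. If $s=S-1$, add $K\hat w$ to $\hat u$, where $\hat w$ consists of the first $m$ entries of the registers, and reset the counter and the registers to zero. Also reset them after step $l$.

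Consider one cycle of the counter, with arrivals at $\tau_0<\dots<\tau_{S-1}$, and let $w=B(u-\hat u)$. We claim that $|\hat w_s-w_s|\le S\alpha_{\tau_s}|w|$. With $\alpha=\alpha_{\tau_s}$,
$$\hat w_s-w_s=\sum_{j<s}\alpha^{j-s}(w_j-\hat w_j)+\sum_{j>s}\alpha^{j-s}w_j .$$
For $j<s$, induction gives $|w_j-\hat w_j|\le S\alpha_{\tau_s-1}|w|=\alpha^S|w|$. Every term on the right is therefore at most $\alpha|w|$ in norm, which proves the claim.

It follows that $\hat w=(I-\Theta)w$ with $\|\Theta\|\le\gamma$, so one cycle acts as (9). Since $BK=I$, several cycles act as (9) with the product of their matrices $\Theta$. If $\hat u=u$, all the $\hat w_j$ remain zero. ∎

When $N>SM$, one fixed sequence of matrices $B$ must serve all the Jacobians of the plant. We use the Wronskian subspace designs of Guruswami and Kopparty [13]. The resulting bound is a matrix analogue of McNaughton's bound for scheduling on $m$ machines [14]. Write $\bar j=\min(j,m)$.

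**Lemma 10.** Let $1\le m\le N$, $r>N^2$ and $0<\epsilon<1/2$, and suppose that
$$\kappa:=(r-N^2)\log\frac1{2\epsilon}-N\log2>0 .$$
There are an $r$-periodic sequence $B_i\in\mathbb R^{m\times N}$ of rank $m$ and a constant $c_0$ with the following property. For every $n\ge1$ and every $Q_0\succ0$ with $\log\omega_j(Q_0)\le\bar j\,n\kappa$ for all $j$, the recursion
$$Q_{i+1}=\epsilon Q_i+(1-\epsilon)\,Q_i/B_i \tag{10}$$
satisfies $\|Q_{nr}\|\le c_0$.

*Proof.* *Step 1: the matrices.* Identify $\mathbb R^N$ with the polynomials of degree less than $N$. For $0\le i<r$, let $B_i$ evaluate a polynomial and its first $m-1$ derivatives at $i$. Rescale so that $\|B_i\|\le1$.

Let $U\in\mathbb R^{N\times m}$ have orthonormal columns. Up to a nonzero factor, $\det(B_iU)$ is the Wronskian of these columns at $i$. The Wronskian is a nonzero polynomial of degree less than $N^2$. So the $(r-N^2)$-th largest of the numbers $\sigma_m(B_iU)$ is positive. It is continuous in $U$, and by compactness it is at least some $\delta\in(0,1]$ independent of $U$.

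*Step 2: one period.* Put $\Gamma=\epsilon^{-r-1}\delta^{-2}$. We show that for any $Q_0\succ0$, if $j=N$ or $\sigma_j(Q_0)\ge\Gamma\sigma_{j+1}(Q_0)$, then
$$\log\omega_j(Q_r)\le\log\omega_j(Q_0)-\bar j\kappa. \tag{11}$$

Let $\eta=\sigma_j(Q_0)/\Gamma$ and $Y_i=B_iQ_iB_i'$. Sylvester's determinant identity and the formula $Q(\eta I+Q)^{-1}Q=Q-\eta Q(\eta I+Q)^{-1}$ give
$$\frac{\det(\eta I+Q_{i+1})}{\det(\eta I+Q_i)}=\det\big(\epsilon I_m+(1-\epsilon)Z_i\big),\qquad Z_i=Y_i^{-1/2}B_i\,\eta Q_i(\eta I+Q_i)^{-1}B_i'Y_i^{-1/2}.$$
Here $0\preceq Z_i\preceq I$ and $Z_i\preceq\eta Y_i^{-1}$. In particular, the ratio is at most $1$.

Let $U$ consist of the $m$ leading eigenvectors of $Q_0$. We have $Q_i\succeq\epsilon^rQ_0$ for $i\le r$. So whenever $\sigma_m(B_iU)\ge\delta$, the matrix $Y_i$ has $\bar j$ eigenvalues that are at least $\epsilon^r\delta^2\sigma_j(Q_0)=\eta/\epsilon$. Then $Z_i$ has $\bar j$ eigenvalues that are at most $\epsilon$, and the ratio is at most $(2\epsilon)^{\bar j}$. This happens for at least $r-N^2$ indices $i$. Consequently,
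$$\eta^{-j}\omega_j(Q_r)\le\det(I+Q_r/\eta)\le(2\epsilon)^{\bar j(r-N^2)}\det(I+Q_0/\eta)\le(2\epsilon)^{\bar j(r-N^2)}\,2^N\eta^{-j}\omega_j(Q_0).$$
The last step uses $\sigma_i(Q_0)\ge\eta$ for $i\le j$ and $\sigma_i(Q_0)\le\eta$ for $i>j$. This proves (11).

*Step 3: iteration.* Put $g=m\kappa+\frac12\log\Gamma$. For $0\le j\le N$ and $0\le i\le n$, let
$$b_j(i)=\log\omega_j(Q_{ir}),\qquad b_j^*(i)=\bar j\,(n-i)\kappa+g\,j(N-j).$$
We prove $b_j(i)\le b_j^*(i)$ by induction on $i$. It holds for $i=0$, and it always holds for $j=0$.

Fix $j\ge1$ and $i<n$. If $b_j(i)\le b_j^*(i+1)$, the step follows because (10) is nonincreasing. Otherwise $b_j(i)>b_j^*(i)-m\kappa$. If $j<N$, concavity of $j\mapsto\bar j$ then gives
$$\log\frac{\sigma_j(Q_{ir})}{\sigma_{j+1}(Q_{ir})}=2b_j(i)-b_{j-1}(i)-b_{j+1}(i)>2g-2m\kappa=\log\Gamma .$$
So (11) applies to $Q_{ir}$, as it also does when $j=N$. It gives $b_j(i+1)\le b_j^*(i)-\bar j\kappa=b_j^*(i+1)$. Taking $j=1$ and $i=n$, we may set $c_0=e^{g(N-1)}$. ∎

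We now combine the two constructions.

**Lemma 11.** Let $X$ be compact or $f$ linear, and assume (4). There are a period $T$, matrices $\Omega_0,\dots,\Omega_{T-1}\in\mathbb R^{M\times N}$, and a procedure with an $S$-state counter and a parameter $\bar x\in\mathbb R^N$, with the following properties. From the data $(\xi_\tau,\xi_\tau\Omega_\tau u)$, $0\le\tau<T$, the procedure updates $\hat u$ so that $u-\hat u$ is multiplied by a matrix $\Psi(\bar x,\xi)$. This matrix is continuous in $\bar x$, vanishes if all $T$ packets arrive, and satisfies
$$\mathbb E\|\Psi(x,\xi)D_T(x)\|_F^2\le\tfrac14\qquad(x\in X). \tag{12}$$
If initially $\hat u=u$, only the counter depends on the channel.

*Proof.* Let $m=\min(N,SM)$. By (5), there is $\chi\in(0,\log(1/q))$ with $2\Lambda_j<\bar j\chi$ for $1\le j\le N$. Hence, for some constant $c_1$,
$$\omega_j(D_t(x))^2\le c_1e^{\bar j\chi t}\qquad(x\in X,\ t\ge0,\ 0\le j\le N).$$

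Choose $r$ with $(1-N^2/r)\log(1/q)>\chi$. Let $\epsilon$ be the probability of fewer than $S$ arrivals in $l$ steps. For $l\ge S$ we have $q^l\le\epsilon\le Sl^Sq^{l-S}$. Thus $\kappa/(rl)\to(1-N^2/r)\log(1/q)$ as $l\to\infty$. Fix $l$ so that $\epsilon<1/2$ and $\kappa>\chi rl$, and take $B_i$ and $c_0$ from Lemma 10.

Put $T=nrl+N$ and
$$Q_0(\bar x)=8Nc_0\big(I+D_T(\bar x)D_T(\bar x)'\big).$$
We have $\omega_j(I+DD')\le2^j\max_{0\le i\le j}\omega_i(D)^2$. So for $x\in X$, $\log\omega_j(Q_0(x))\le\bar j\chi T+O(1)$, uniformly in $x$ and $n$. Fix $n$ so large that this is at most $\bar jn\kappa$ for all $j\geq1$.

Let $Q_i(\bar x)$ solve (10), and set $K_i(\bar x)=Q_iB_i'(B_iQ_iB_i')^{-1}$. These gains are continuous in $\bar x$, and $B_iK_i=I$. The procedure runs $nr$ rounds of Lemma 9, using $(B_i,K_i(\bar x))$ in round $i$. In the last $N$ steps the sensor sends the $N$ coordinates of $u$, one per packet. Each coordinate that arrives overwrites the corresponding coordinate of $\hat u$. This final stage multiplies the error by an orthogonal projection, which is zero if all its packets arrive.

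Let $\Psi^0$ be the product of the $nr$ matrices (9) with $\Theta$ replaced by $0$ in each round that has at least $S$ arrivals. The rounds are independent, and $(I-K_iB_i)Q_i(I-K_iB_i)'=Q_i/B_i$. Therefore $\mathbb E[\Psi^0Q_0(\Psi^0)']=Q_{nr}$, and Lemma 10 gives
$$\mathbb E\|\Psi^0D_T(x)\|_F^2\le\frac{\operatorname{tr}Q_{nr}(x)}{8Nc_0}\le\frac18\qquad(x\in X).$$

None of $l$, $n$, $\epsilon$ and $K_i$ depends on $\gamma$, and the gains are bounded on $X$. So the true product converges to $\Psi^0$ as $\gamma\to0$, uniformly in $x\in X$ and in the channel sequence. The final projection cannot increase the norm. Hence a small $\gamma$ gives (12). ∎

The last lemma passes from small errors to all errors. For compact $X$, fix a closed ball $\mathcal B$ with $X\subset\operatorname{int}\mathcal B$, and let $\operatorname{sat}$ be the nearest-point projection onto $\mathcal B$.

**Lemma 12.** Let $X$ be compact. Suppose an observer works in blocks of length $T$ and outputs $\hat x_{nT+\tau}=f^\tau(\hat x_{nT})$ for $0\le\tau<T$. Suppose $\hat x_{(n+1)T}\in\mathcal B$ is a fixed function of $x_{nT}$, $\hat x_{nT}$ and the channel states in the block. Write $e,e^+$ for the errors at the two ends of a block. Assume that, for all $x_{nT}\in X$ and $\hat x_{nT}\in\mathcal B$:

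(a) $\mathbb E|e^+|^2\le\frac12|e|^2$ whenever $|e|\le\delta_0$, for some fixed $\delta_0>0$;

(b) $e^+=0$ if all the packets of the block arrive.

Then the observer is MSE stable.

*Proof.* Let $\mathcal V(e)=\min(|e|^2,\delta_0^2)$. Using (a) when $|e|\le\delta_0$ and (b) otherwise,
$$\mathbb E\,\mathcal V(e^+)\le\max(\tfrac12,\,1-p^T)\,\mathcal V(e).$$
Since $\mathcal B$ is bounded, $\mathcal V(e)\le|e|^2\le c\,\mathcal V(e)$ for a constant $c$. Iteration gives the bound at the times $nT$. The maps $f^\tau$, $\tau<T$, are Lipschitz on $\mathcal B$, which gives it at all other times. ∎

We can now state the results for the different classes of plants.

**Theorem 13 (Nonlinear systems on unbounded space).** Let $X$ be possibly unbounded. If an observer with memory $S$ is MSE stable, then
$$q^{\min(j,SM)\,t}\,\omega_j(D_t(x))^2\le(NL\beta^t)^j\qquad(x\in X,\ 1\le j\le N,\ t\ge1). \tag{13}$$
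For an observer with window $k$, (13) holds with $2k$ in place of $S$ whenever $k$ divides $t$.

*Proof.* Let $x\in\operatorname{int}X$, and let $V$ consist of the $j$ leading right singular vectors of $D_t=D_t(x)$. The compression of $D_t\Sigma_tD_t'$ to the corresponding left singular vectors has determinant $\omega_j(D_t)^2\det(V'\Sigma_tV)$. By (8), this is at most $(NL\beta^t)^j$.

By interlacing, $\det(V'\Sigma_tV)$ is at least the product of the $j$ smallest eigenvalues of $\Sigma_t$. All eigenvalues lie in $[q^t,1]$, so this product is at least $\max(q^{jt},\det\Sigma_t)\ge q^{\min(j,SM)t}$. This proves (13) on $\operatorname{int}X$, and continuity extends it to $X$. ∎

**Theorem 14 (Linear systems).** Let $f(x)=Ax$ on $X=\mathbb R^N$, and let $A$ have eigenvalues $a_1,\dots,a_N$. A sensor with $M$ outputs and an MSE stable observer with memory $S$ exist if and only if
$$q\max_i|a_i|^2<1\qquad\text{and}\qquad q^{SM}\prod_i\max(1,|a_i|)^2<1 .$$
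The sensor can be taken linear and periodic.

*Proof.* Gelfand's formula for the exterior powers of $A$ shows that this condition is (4). For necessity, take logarithms in (13), divide by $t$ and let $t\to\infty$. Since $\beta<1$, we obtain (5).

For sufficiency, apply Lemma 11 and use the sensor
$$h_{nT+\tau}(x)=\Omega_\tau f^{T-\tau}(x),\qquad0\le\tau<T. \tag{14}$$
During block $n$ it sends $\Omega_\tau u$, where $u=x_{(n+1)T}$. The observer sets $\bar x=\hat x_{nT}$ and $\hat u=f^T(\bar x)$, runs the procedure, and outputs $f^\tau(\bar x)$ in the meantime. It takes the final $\hat u$ as $\hat x_{(n+1)T}$. In a nominal run only the counter depends on the channel, so the memory is $S$. Finally, $e^+=\Psi D_Te$ with constant gains, and (12) gives $\mathbb E|e^+|^2\le\frac14|e|^2$. ∎

**Theorem 15 (Nonlinear systems on compact space).** Let $X$ be compact, and let $M,S\ge1$.

(i) If, for some sensor with $M$ outputs, an observer with memory $S$ is MSE stable, then
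$$q\,e^{2\Lambda_1}<1\qquad\text{and}\qquad q^{SM}e^{2H}<1 .$$

(ii) If these inequalities hold, there are a periodic sensor with $M$ outputs and an MSE stable observer with memory $S$. The only part of this observer that depends on the channel in nominal runs is an $S$-state counter.

*Proof.* Part (i) follows from (13) by maximizing over $x$, taking logarithms, dividing by $t$ and letting $t\to\infty$.

For (ii), use the sensor (14) and the observer from the proof of Theorem 14, but set $\hat x_{(n+1)T}=\operatorname{sat}(\hat u)$. The memory is again $S$.

This is an observer in the sense of Definition 2. Near $X$, the map $\operatorname{sat}$ is the identity. The only other term that may fail to be $C^1$ is $K_i(\bar x)\hat w$. It is the product of a continuous function and a differentiable function that vanishes in nominal runs, so it is differentiable there.

Write $x=x_{nT}$. Since $\operatorname{sat}$ is nonexpansive and fixes $u$,
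$$|e^+|\le\big|\Psi(\bar x,\xi)\big(f^T(x)-f^T(\bar x)\big)\big|=|\Psi(x,\xi)D_T(x)e|+o(|e|).$$
The remainder is uniform in $x$ and $\xi$, by uniform continuity on $\mathcal B$. So (12) gives condition (a) of Lemma 12. Condition (b) holds because $\Psi=0$ when all packets arrive. Lemma 12 completes the proof. ∎

For every ergodic measure, $H\ge\lambda_1+\dots+\lambda_N$. Thus part (i) with $S=1$ contains (1). Part (ii) uses a periodic sensor, but the clock can be absorbed into the state.

**Corollary 16.** Let $X$ be compact and assume (4). There is a plant on a compact subset of $\mathbb R^N$, satisfying Assumption 1 and having the same $\Lambda_1,\dots,\Lambda_N$, that admits a time-invariant sensor with $M$ outputs and an MSE stable observer with memory $S$.

*Proof.* Take $T$ and $h_\tau$ from Theorem 15. Choose $v\in\mathbb R^N$ with $|v|>1+\operatorname{diam}\mathcal B$, and $v_*\in\mathbb R^M$ with $|v_*|>2\max_{\tau,\,x\in X}|h_\tau(x)|$. Let $\tilde X=\bigcup_{0\le\tau<T}(X+\tau v)$. For $x\in\mathcal B$, put
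$$\tilde f(x+\tau v)=f(x)+((\tau+1)\bmod T)\,v,\qquad \tilde h(x+\tau v)=h_\tau(x)+\tau v_* ,$$
and extend these maps with cutoff functions. The Jacobians, and hence the $\Lambda_j$, are unchanged.

The observer reads a phase $\tau$ from $\hat x_0$ and advances it cyclically. It predicts in open loop until the phase is $0$. From then on it runs the observer of Theorem 15, with the offsets removed from the data and restored in the estimate. Every received packet reveals the true phase. If this differs from the stored phase, the observer restarts from a preassigned point of $\tilde X$ with the correct phase.

Nominal runs contain no restart, so the memory is $S$. If the initial phase is correct, Theorem 15 gives the stability bound. Otherwise $|e_0|\ge1$, the error stays bounded, and the restart occurs at the first arrival, at some time $t_*$. Then $\mathbb E|e_t|^2\le c\,|e_0|^2\,\mathbb E\beta^{\max(t-t_*,0)}$ for a constant $c$. This decays exponentially because $t_*$ is geometric. ∎

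If $0<M\Lambda_1<H$, there is a range of $q$ in which (4) holds for large $S$ but fails for $S=1$. It was conjectured in [1] that MSE stability requires a gain independent of the channel history. Corollary 16 shows that dependence on this history can instead be necessary.

A particular sensor may fall short of (4), because it can miss an expanding direction during a positive fraction of the time. The next theorem measures this loss exactly when memory is unrestricted. When $Df$ is invertible on $X$, define a map of $X\times\{|v|=1\}$ by
$$\hat f(x,v)=\Big(f(x),\ \frac{Df(x)v}{|Df(x)v|}\Big).$$
For an $\hat f$-invariant probability measure $\nu$, put
$$\lambda(\nu)=\int\log|Df(x)v|\,d\nu,\qquad \phi(\nu)=\nu\{(x,v):Dh(x)v\ne0\}.$$

**Theorem 17 (Prescribed sensor).** Let $X$ be compact with $f(X)\subset\operatorname{int}X$, let $Df$ be invertible on $X$, and let $h_t=h$. Suppose $\theta=(h,h\circ f,\dots,h\circ f^{N-1})$ is injective on $X$ and has rank $N$ at each point of $X$. Then an MSE stable observer exists if and only if
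$$q^{\phi(\nu)}e^{2\lambda(\nu)}<1\qquad\text{for every $\hat f$-invariant }\nu. \tag{15}$$
In that case one exists with finite memory.

*Proof.* Let $n_t(x,v)$ be the number of times $s<t$ with $C_s(x)v\ne0$, where $C_s(x)=D(h\circ f^s)(x)$. The function $\log\big(q^{n_t}|D_t(x)v|^2\big)$ is the $t$-th Birkhoff sum of
$$\varphi(x,v)=2\log|Df(x)v|+\mathbf 1\{Dh(x)v\ne0\}\log q .$$
The function $\varphi$ is upper semicontinuous, and (15) says that $\int\varphi\,d\nu<0$.

*Necessity.* Let $x\in\operatorname{int}X$. With probability $q^{n_t}$, all the packets counted by $n_t(x,v)$ are erased. In that case (6) gives $J_tv=0$. Hence (7) implies $q^{n_t}|D_t(x)v|^2\le NL\beta^t$. Every invariant $\nu$ is carried by points with $x\in f(X)\subset\operatorname{int}X$. Integrating the logarithm and letting $t\to\infty$ gives $\int\varphi\,d\nu\le\log\beta<0$.

*Sufficiency.* By (3), $\rho_t=\max_{x,v}q^{n_t}|D_t(x)v|^2$ decays exponentially. Fix $T\ge N$ with $N(T+1)^N\rho_T<1/4$. Let $O_\xi(x)$ be the stack of the matrices $\xi_sC_s(x)$, $s<T$, and let $\mathcal P_\xi(x)$ be the orthogonal projection onto its kernel.

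For fixed $x$, this kernel is an intersection of at most $N$ of the spaces $\ker C_s(x)$. It therefore takes at most $(T+1)^N$ values. For each nonzero value, choose a unit vector $v$ in it that maximizes $|D_T(x)v|$. That value has probability at most $q^{n_T(x,v)}$. Thus
$$\mathbb E\operatorname{tr}(D_T\mathcal P_\xi D_T')\le N(T+1)^N\rho_T<\tfrac14\qquad(x\in X).$$

As $\gamma\downarrow0$, the matrices $\Psi_\xi^\gamma=(I+O_\xi'O_\xi/\gamma)^{-1}$ decrease to $\mathcal P_\xi$. The open sets on which $\mathbb E\operatorname{tr}(D_T\Psi^\gamma_\xi D_T')<1/4$ therefore increase and cover $X$. By compactness, one $\gamma$ works for all $x\in X$. Since $(\Psi_\xi^\gamma)^2\preceq\Psi_\xi^\gamma$, we get $\mathbb E\|D_T\Psi_\xi^\gamma\|_F^2<1/4$.

There is also a $C^1$ map $\theta^-$ with $\theta^-(\theta(x))=x$ on $X$. Indeed, the rank condition gives local left inverses. By injectivity and compactness, their domains can be shrunk so that each inverts $\theta|_X$ throughout its domain. A partition of unity joins them.

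In a block starting from the estimate $\bar x$, the observer outputs $f^s(\bar x)$. It stores the channel states and the innovations $\tilde y_s=y_s-\xi_sh(f^s(\bar x))$, with $s$ counted from the start of the block. If all packets arrive, it ends the block with $\operatorname{sat}f^T(\theta^-(y_0,\dots,y_{N-1}))$, which is exact. Otherwise it ends with
$$\operatorname{sat}f^T\big(\bar x+(\gamma I+O'O)^{-1}O'\tilde y\big),\qquad O=O_\xi(\bar x).$$
In both cases $|e^+|\le|D_T(x)\Psi_\xi^\gamma(x)e|+o(|e|)$, uniformly in the true state $x\in X$ at the start of the block. Lemma 12 gives MSE stability. Nominal innovations vanish, so the memory is at most $2^T$, and differentiability follows as in Theorem 15. ∎

Condition (15) is a nonlinear counterpart of the eigenvalue-cycle criterion of Park and Sahai [5]. The idea of erasing only the informative packets comes from the linear theory [4], [5]. For example, at a fixed point with $Df=\operatorname{diag}(2,-2)$ and $Dh=[1\ \ 1]$, the direction $(1,1)$ is seen half of the time. Then (15) requires $q<1/16$, the value found in [4].

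### A. Entropy and the memory needed for observation

Let $h_{\rm top}$ denote the topological entropy of $f$ on $X$. Ruelle's inequality [15] bounds the entropy of an ergodic measure by the sum of its positive exponents. With the variational principle, it gives $h_{\rm top}\le H$.

**Theorem 18.**

(i) Let $X$ be compact and $qe^{2\Lambda_1}<1$. The least memory for which some sensor with $M$ outputs admits an MSE stable observer is
$$S_{\min}=\Big\lfloor\frac{2H}{M\log(1/q)}\Big\rfloor+1 .$$
In particular, stability with memory $S$ requires $SM\log q+2h_{\rm top}<0$.

(ii) Let $X$ be compact or $f$ linear. An MSE stable observer with window $k$ requires $H<kM\log(1/q)$.

(iii) For all $k$, $M$ and $p$, there is a linear plant with $H\ge p^2kM/64$ that admits a periodic sensor with $M$ outputs and an MSE stable observer with window $k$.

*Proof.* Part (i) restates Theorem 15. Part (ii) follows from the window case of Theorem 13, which gives $q^{2kM}e^{2H}<1$.

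For (iii), take $S=\lceil pk/2\rceil$, $N=SM$ and $A=e^{p/32}I_N$. Then $H=Np/32\ge p^2kM/64$. Use the sensor (14) with $T=k$, each block consisting of a single round of Lemma 9 with $l=k$ and $B=K=I$. The counter depends only on the current round, so the observer has window $k$. By Chernoff's bound, fewer than $S$ packets arrive with probability at most $e^{-pk/8}$. Hence
$$\mathbb E|e^+|^2\le e^{pk/16}\big(e^{-pk/8}+\gamma^2\big)|e|^2 ,$$
and the factor on the right is less than $1$ for small $\gamma$. ∎

By Theorems 14 and 15, the supremum of $H$ over linear or compact plants that can be observed with $b$ bits of memory is exactly $2^{b-1}M\log(1/q)$. It is approached by $A=aI_{2^bM}$ as $qa^2\uparrow1$. If the same $b$ bits hold a sliding window, the supremum is only of order $bM$ for fixed $p$.

## IV. Examples

**Logistic maps.** Let $f$ apply $x\mapsto4x(1-x)$ to each coordinate of $X=[0,1]^N$. The derivative of each factor is at most $4$ in modulus, with equality at the fixed point $0$. Hence $\Lambda_1=\log4$ and $H=N\log4$, and (4) becomes
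$$q<16^{-\max(1,\,N/(SM))}.$$
Take $N=100$ and $M=1$. An observer of the kind studied in [1] requires $q<16^{-100}$. At $q=1/32$ the least memory is exactly $81$ states, so a seven-bit counter suffices with a suitable periodic sensor. A sliding window needs length at least $41$, whatever the sensor.

**Hénon map.** The example in [1] is $f(x)=(1-1.4x_1^2+x_2,\ 0.3x_1)$ with $h(x)=x_1$, which we take without noise. Let $X$ be Hénon's trapping quadrilateral [16]. The map $\theta$ is a diffeomorphism, so Theorem 17 applies.

The fixed point with $x_1=0.6313\ldots$ lies in $X$ and has the eigenvalue $-1.9237\ldots$, whose eigenvector is seen by $h$. By (15), every MSE stable observer requires $p>0.729$. The value computed in [1] from the physical measure is $0.5734$. The difference arises because Definition 5 requires constants that are uniform over initial states, including those near the fixed point.

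## V. Conclusions

For noise-free systems on a compact state space, we have found the exact relation between erasure probability, number of outputs and observer memory when the sensor may be designed. Memory multiplies the number of outputs in the entropy limitation of [1], and a counter attains the resulting bound for the full nonlinear error.

The construction uses long blocks and large gains, and we make no claim about its sensitivity to measurement noise. Two questions remain open: the exact threshold when both the sensor and a finite memory are prescribed, and the sharp constant for sliding windows.
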